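# Hierarchical CoCoA: A Short Proof of the Corrected Convergence Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained convergence proof for hierarchical CoCoA, the two-level method underlying Snap ML. One potential function, convexity and the Cauchy–Schwarz inequality yield both the sublinear and the linear rate. The rates published by Dünner et al. cannot be proved as stated, and we give counterexamples to both. Two corrections are needed: an initial phase in the sublinear bound, and an additional term in the factor that accounts for the inner iterations. We prove the corrected rates for the same algorithm under the same assumptions, and show that the corrected factor is optimal up to an absolute constant. It is within a constant of the published factor unless the local solver is very inaccurate and many inner iterations are performed.

## 1 Introduction

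In a cluster with several GPUs per machine, communication within a machine is often much cheaper than communication between machines. A training algorithm can exploit this by synchronizing the GPUs of a node many times before it uses the network. To choose the number of these inner rounds, one needs to know how much progress they guarantee. We first review the work closest to this question and the ideas that we take from it.

*CoCoA* [2] is the single-level method. It admits any local solver that reduces the suboptimality of its subproblem by a fixed factor $\theta$. Its rates are proved by a primal-dual argument, and its sublinear rate applies after an initial phase.

*TreeDualMethod* [3] nests an averaging variant of CoCoA along a tree. Its analysis composes linear rates level by level, and therefore needs strong convexity.

*Snap ML* [1] nests two levels of CoCoA. Its analysis, the only one of this scheme that we know, asserts a linear rate for the inner level even without strong convexity. It then inserts that rate into two theorems adapted from [2]. Section 3 explains where this argument fails.

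*Inexact proximal methods* can be analyzed without duality, by testing the model on the segment from the iterate to a comparison point. We take this device, and the scalar recursion that ends our proof, from Nesterov [4]. It is also used in [1]. Lee and Wright [5] and Karimireddy et al. [6] treat single-level methods with multiplicative accuracy.

*Proximal point and sliding methods* [7, 8] are analyzed by comparing the output with an arbitrary point, at a cost quadratic in its distance from the start. Our lemma has this form, although those analyses use exact proximal steps. To handle inexact steps we track the drift from the start of the round, as in analyses of local gradient methods such as [9].

In this work we consider the problem

$$\min_{\alpha\in\mathbb R^n}\ \mathcal F(\alpha):=f(A\alpha)+g(\alpha),\qquad g(\alpha):=\sum_i g_i(\alpha_i).$$

Here $f$ is convex and $\beta$-smooth, and each $g_i:\mathbb R\to\mathbb R\cup\{+\infty\}$ is $\mu$-strongly convex, with $\mu=0$ allowed. We write $\alpha^\star$ for a minimizer and $c_A:=\|A\|^2$, and assume $\beta c_A>0$. The iterates $\alpha^{(t)}$ start in the domain of $g$ and have suboptimality $\varepsilon^{(t)}:=\mathcal F(\alpha^{(t)})-\mathcal F(\alpha^\star)$.

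**Contributions.**

- We prove sublinear and linear rates for hierarchical CoCoA from a single lemma. The whole proof is Appendix A. It uses no duality and no earlier convergence theorem.
- We show that the published statement is false and that our corrections are necessary. These examples, in Appendix B, play no part in the convergence proof.

## 2 Method Overview

The coordinates are partitioned among $K$ nodes, and those of each node among $L$ GPUs. Let $x_{[k]}$ and $x_{[k,\ell]}$ denote $x$ with all entries set to zero outside node $k$ and outside its GPU $\ell$, respectively. Define positive semidefinite matrices $P$ and $Q$ by

$$\|x\|_P^2:=\sigma\beta\sum_k\|Ax_{[k]}\|^2,\qquad \|x\|_Q^2:=\bar\sigma\sigma\beta\sum_{k,\ell}\|Ax_{[k,\ell]}\|^2 .$$

As in [1], the parameters $\sigma,\bar\sigma\ge1$ are chosen so that $\beta A^\top A\preceq P\preceq Q$. By Cauchy–Schwarz, $\sigma=K$ and $\bar\sigma=L$ always qualify.

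*Level 1.* An outer iteration starts at $a=\alpha^{(t)}$ and forms the model

$$\mathcal G:=q+g,\qquad q(x):=f(Aa)+\langle\nabla f(Aa),A(x-a)\rangle+\tfrac12\|x-a\|_P^2 .$$

This is the sum of the $K$ node subproblems. The method runs $t_2$ inner iterations from $y_0=a$ and sets $\alpha^{(t+1)}=y_{t_2}$.

*Level 2.* Inner iteration $j$ forms the model

$$\mathcal H_j(x):=q(y_j)+\langle\nabla q(y_j),x-y_j\rangle+\tfrac12\|x-y_j\|_Q^2+g(x).$$

This is the sum of the $KL$ subtasks of [1, Appendix B], each involving the coordinates of one GPU.

*Level 3.* Each GPU computes its block of $y_{j+1}$ by solving its subtask *$\theta$-approximately*, where $\theta\in[0,1)$. This means that the suboptimality of the subtask is at most $\theta$ times its value at $y_j$. We need this only in expectation given the past, written $\mathbb E_j$. With $\gamma:=1-\theta$, summing over the GPUs gives

$$\mathbb E_j\,\mathcal H_j(y_{j+1})\le(1-\gamma)\,\mathcal H_j(y_j)+\gamma\,\mathcal H_j(x)\qquad\text{for all }x. \tag{1}$$

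### 2.1 Convergence Guarantees

Set

$$M:=\sigma\beta c_A,\qquad \kappa:=\frac{\bar\sigma M+\mu}{M+\mu},\qquad \rho:=1-\prod_{j=0}^{t_2-1}\left(1-\frac{\gamma}{\kappa+4j\sqrt\gamma}\right).$$

For $\mu=0$, $\sigma=K$ and $\bar\sigma=L$, we have $M=K\beta c_A$ and $\kappa=L$.

**Theorem 1.** *Run $t_1$ outer iterations, each with $t_2$ inner iterations, using $\theta$-approximate local solvers.*

*(a) Let $\mu=0$ and $\|\alpha^{(t)}-\alpha^\star\|\le D$ for all $t$, where $D>0$. Let $t_0\ge0$ be the least integer with $(1-\rho)^{t_0}\varepsilon^{(0)}\le MD^2$. Then, for $t_1>t_0$,*

$$\mathbb E\,\varepsilon^{(t_1)}\le\frac{4MD^2}{\rho\,(t_1-t_0)}.$$

*(b) Let $\mu>0$. Then*

$$\mathbb E\,\varepsilon^{(t_1)}\le\left(1-\frac\rho2\cdot\frac{\mu}{\mu+M}\right)^{t_1}\varepsilon^{(0)}.$$

If the support (effective domain) of $g$ lies in the Euclidean ball of radius $R$ about the origin, one can take $D=2R$. If, in addition, each $g_i$ is supported on an interval with endpoint $0$, one can take $D=R$. This covers the duals of support vector machines and logistic regression.

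### 2.2 Comparison with the Published Rate

In our notation, equation (2) and Appendix B of [1] assert

$$\mathbb E\,\varepsilon^{(t_1)}\le\frac{4MR^2}{\eta\,t_1}\quad(\mu=0),\qquad\quad \varepsilon^{(t_1)}\le\left(1-\eta\,\frac{\mu}{\mu+M}\right)^{t_1}\varepsilon^{(0)}\quad(\mu>0), \tag{2}$$

where $\eta:=1-(1-\gamma/\kappa)^{t_2}$. Thus $\eta$ is $\rho$ with the terms $4j\sqrt\gamma$ omitted. To compare the two, put

$$\lambda_j:=\frac1{\kappa+4j\sqrt\gamma},\qquad\Lambda:=\sum_{j<t_2}\gamma\lambda_j .$$

We have $1-\rho\le e^{-\Lambda}\le1/(1+\Lambda)$ and $\eta\le\gamma t_2/\kappa$. The inequality between the harmonic and arithmetic means then gives

$$\frac1\eta\ \le\ \frac1\rho\ \le\ 1+\frac1\Lambda\ \le\ 1+\frac{\kappa+2t_2\sqrt\gamma}{\gamma t_2}\ \le\ \frac1\eta+\frac3{\sqrt\gamma}. \tag{3}$$

In particular, $\rho\ge\eta/7$ for every $t_2$ if $\theta\le3/4$, and $\rho\ge\eta/4$ for every $\theta$ if $t_2\le\kappa/\sqrt\gamma$.

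Theorem 1 is therefore not the literal statement (2). The next section shows that the initial suboptimality must enter the bound and that $\eta$ must be replaced by a quantity of order $\rho$. The remaining differences are absolute constants: $D$ in place of $R$, and the factor $1/2$ in (b). We do not claim that these constants are optimal.

## 3 Worst-Case Results

In this section $\sigma=K$, $\bar\sigma=L$ and $\alpha^{(0)}=0$, and $\rho$, $\eta$ and $\Lambda$ are evaluated at $\kappa=L$. The local solvers are deterministic.

### 3.1 Initial Suboptimality

The single-level sublinear rate quoted in [1] omits the initial phase. As a result, the first bound in (2) fails for every $\theta\in(0,1)$.

**Proposition 1.** *Fix $\theta\in(0,1)$ and $K,L,t_1,t_2\ge1$. Over problems with $\beta=c_A=1$ and $R^2=KL$, and over $\theta$-approximate solvers, $\varepsilon^{(t_1)}$ is unbounded.*

### 3.2 Inner Iterations

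The proof of the inner rate in [1, Appendix B.1] bounds a term $-\|B(x-d)\|^2$ from above by $-c_A\|x-d\|^2$, where $B$ is the data matrix of a node. The definition of $c_A$ gives the opposite inequality. The following result shows that no other argument can recover (2).

**Theorem 2.** *Fix $\theta\in[0,1)$, $K,t_2\ge1$, $L\ge2$ and $0<\mu\le4^{-t_2-3}$. There is a problem with $M=1$, $\mu$-strongly convex $g_i$, support radius $R=D$ and $\frac38\mu R^2\le\varepsilon^{(0)}\le R^2$, together with a $\theta$-approximate solver, such that*

$$\varepsilon^{(t)}\ge(1-145\rho\mu)^{2t}\,\varepsilon^{(0)}\qquad\text{for all }t.$$

For small $\mu$, this matches the rate in Theorem 1(b) up to an absolute constant. For large $t_1$, choosing $\mu=1/(580\rho t_1)$ and applying Bernoulli's inequality gives

$$\varepsilon^{(t_1)}\ge\frac{\varepsilon^{(0)}}2\ge\frac{MR^2}{3100\,\rho\,t_1}.$$

This matches Theorem 1(a), which applies to the same problem with $t_0=0$.

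Now take $L=2$ and $\gamma=2/t_2$, and let $t_2\to\infty$. Then $\eta\ge1-1/e$, whereas

$$\rho\le\Lambda\le\frac\gamma2+\frac{\sqrt\gamma}{4}(1+\ln t_2)\longrightarrow0 .$$

Hence both rates in (2) fail by an unbounded factor, even when the initial suboptimality is small.

## 4 Conclusions

Hierarchical CoCoA can be analyzed without showing that the inner iterations nearly minimize the node subproblems. It is enough that they compete with one point near the current iterate. This gives a short proof of rates whose dependence on the local accuracy and on the number of inner iterations is optimal up to absolute constants. Our lower bounds use adversarial local solvers and do not affect the experimental findings of [1].

## A Convergence Analysis

### A.1 Inner Level

Fix an outer iteration and condition on everything before it. Put $S:=Q-P\succeq0$. Since $q$ is quadratic with Hessian $P$,

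$$\mathcal H_j(x)=\mathcal G(x)+\tfrac12\|x-y_j\|_S^2 . \tag{4}$$

**Lemma 1.** *For every $z$ in the domain of $g$,*

$$\mathbb E\,\mathcal G(y_{t_2})\le(1-\rho)\,\mathcal G(a)+\rho\,\Psi,\qquad\text{where}\quad\Psi:=\mathcal G(z)+\frac{\|z-a\|_S^2}{2\kappa}.$$

**Remark 1.** An inexact solver may drift away from $z$. By (4), however, each step decreases $\mathcal G$ by an extra half of its squared $S$-length. The potential below uses this extra decrease to pay for the drift.

*Proof.* Let $\Phi_0:=\mathcal G(a)$ and $\Phi_j:=\mathcal G(y_j)+\|y_j-a\|_S^2/(4j)$ for $j\ge1$. Since $\mathcal G(y_{t_2})\le\Phi_{t_2}$ and $\prod_{j<t_2}(1-\gamma\lambda_j)=1-\rho$, it suffices to show

$$\mathbb E_j\,\Phi_{j+1}\le(1-\gamma\lambda_j)\,\Phi_j+\gamma\lambda_j\Psi. \tag{5}$$

Note that $\lambda_j\le1$ because $\kappa\ge1$. Take $x=y_j+\lambda_j(z-y_j)$ in (1). By (4) and the convexity of $\mathcal G$,

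$$\mathbb E_j\Big[\mathcal G(y_{j+1})+\tfrac12\|y_{j+1}-y_j\|_S^2\Big]\le(1-\gamma\lambda_j)\,\mathcal G(y_j)+\gamma\lambda_j\Big[\mathcal G(z)+\tfrac{\lambda_j}2\|z-y_j\|_S^2\Big]. \tag{6}$$

For $j=0$ this already gives (5). For $j\ge1$, apply the Cauchy–Schwarz inequality $\frac{\|u+v\|_S^2}{b+c}\le\frac{\|u\|_S^2}{b}+\frac{\|v\|_S^2}{c}$ twice:

$$\frac{\|y_{j+1}-a\|_S^2}{4j+4}\le\frac{\|y_{j+1}-y_j\|_S^2}{2}+\frac{\|y_j-a\|_S^2}{4j+2},\qquad \lambda_j\|z-y_j\|_S^2\le\frac{\|z-a\|_S^2}{\kappa}+\frac{\|y_j-a\|_S^2}{4j\sqrt\gamma}.$$

Substituting both into (6) yields

$$\mathbb E_j\,\Phi_{j+1}\le(1-\gamma\lambda_j)\,\mathcal G(y_j)+\gamma\lambda_j\Psi+\left(1-\frac1{2j+1}+\frac{\sqrt\gamma\,\lambda_j}{2}\right)\frac{\|y_j-a\|_S^2}{4j}.$$

The last parenthesis is at most $1-\gamma\lambda_j$, because

$$\gamma\lambda_j+\tfrac12\sqrt\gamma\,\lambda_j\le\tfrac32\sqrt\gamma\,\lambda_j\le\frac{3}{2(4j+1)}\le\frac1{2j+1}.$$

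This proves (5). ∎

### A.2 End-to-End Rate

*Proof of Theorem 1.* Smoothness and convexity of $f$ give

$$\mathcal F(x)\le\mathcal G(x)\le\mathcal F(x)+\tfrac12\|x-a\|_P^2 .$$

Moreover, $P\preceq MI$ and $S\preceq Q\preceq\bar\sigma MI\preceq\kappa(M+\mu)I$. Hence $\Psi\le\mathcal F(z)+(M+\frac\mu2)\|z-a\|^2$.

Take $z=a+s(\alpha^\star-a)$ with $s\in[0,1]$. By $\mu$-strong convexity,

$$\mathcal F(z)-\mathcal F(\alpha^\star)\le(1-s)\,\varepsilon^{(t)}-\tfrac\mu2s(1-s)\|a-\alpha^\star\|^2 .$$

Writing $e_t:=\mathbb E\,\varepsilon^{(t)}$, Lemma 1 now gives

$$e_{t+1}\le(1-\rho s)\,e_t+\rho s\Big[(M+\mu)s-\frac\mu2\Big]\,\mathbb E\|\alpha^{(t)}-\alpha^\star\|^2. \tag{7}$$

For (b), choose $s=\mu/(2(M+\mu))$, so that the bracket vanishes.

For (a), put $C:=MD^2$, so that (7) gives $e_{t+1}\le(1-\rho s)e_t+\rho s^2C$. Choosing $s=1$ for $t<t_0$ yields $e_{t_0}\le(1-\rho)^{t_0}e_0+C\le2C$. From then on, choose $s=e_t/(2C)$. This yields

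$$e_{t+1}\le e_t\Big(1-\frac{\rho\,e_t}{4C}\Big),$$

so $s$ remains in $[0,1]$. If some $e_t$ vanishes, so do all later ones. Otherwise $1/e_{t+1}\ge1/e_t+\rho/(4C)$, and summing over $t_0\le t<t_1$ proves (a). ∎

**Remark 2.** The proof of Lemma 1 works for any $\kappa\ge1$. For $t_2=1$, taking $\kappa=1$, using $P+S=Q$ and choosing $s=\mu/(\mu+\bar\sigma M)$ gives the contraction factor $1-\gamma\mu/(\mu+\bar\sigma M)$. In this single-level case, the linear rate in (2) therefore holds exactly.

## B Lower Bounds

We keep the conventions of Section 3.

### B.1 Initial Suboptimality

*Proof of Proposition 1.* Give each GPU one coordinate. Let $A=I$ and $f(v)=\frac12\|v\|^2$, and let $g_i(x)=b(1-x)$ with support $[0,1]$.

For $b>1+K+KL$, every subtask is decreasing on $[0,1]$ and so is minimized at $1$. By convexity, the update $y\mapsto\theta y+(1-\theta)$ is $\theta$-approximate. After $t_1t_2$ such updates, every coordinate equals $1-\theta^{t_1t_2}$. Every partial derivative of $\mathcal F$ is at most $1-b$ on the support, so

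$$\varepsilon^{(t_1)}\ge KL\,(b-1)\,\theta^{t_1t_2}.$$

Let $b\to\infty$. ∎

### B.2 Inner Iterations

The solver below moves its error into directions where the subtasks demand little progress, and moves it back before the outer iteration ends.

*Proof of Theorem 2.*

**Problem.** Each GPU holds coordinates indexed by $i=0,\dots,t_2$. The matrix $A$ is block diagonal, with one $L\times L$ block $A_i$ for each node and each $i$. This block acts on the $i$-th coordinates of the node's GPUs and satisfies

$$A_i^\top A_i=I-\frac{1-p_i}{L}\mathbf 1\mathbf 1^\top,\qquad p_i:=2^{-i}-\mu\in[0,1].$$

The eigenvalues of this matrix are $1$ and $p_i$, so $c_A=1$. Take $f=0$ and $\beta=1/K$, so that $M=1$. (To make $\beta$ the least smoothness constant of $f$, append a zero row to $A$ and let $f$ be $\beta/2$ times the square of that entry. Nothing else changes.)

The regularizer of coordinate $0$ is $\frac\mu2(x-1)^2$ with support $[0,1]$. That of coordinate $i\ge1$ is $\frac\mu2x^2$ with support $[0,2^{-i}]$. Then $D=R$, $KL\le R^2\le\frac43KL$ and $\varepsilon^{(0)}=\mu KL/2$, as required.

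**Local Subtasks.** All GPUs will make identical updates. From here on, vectors denote the block of one GPU and subscripts denote its coordinates. Suppose that an outer iteration starts at $a=(a_0,0,\dots,0)$. At the inner iterate $y$, the subtask is to minimize over the support

$$\sum_i\frac{p_i}2(x_i-a_i)^2+\frac\mu2(x_0-1)^2+\frac\mu2\sum_{i\ge1}x_i^2+\frac{L-1}2\|x-y\|^2 .$$

Put $c:=a_0+\mu(1-a_0)$ and $w_i:=2^i(L-1)\ge1$. Represent $y$ by the vector $u$ with $u_0=c-y_0$ and $u_i=2^{-i/2}y_i$ for $i\ge1$, and represent $x$ by $u'$ in the same way. Up to an additive constant, twice the objective is

$$\|u'\|^2+\sum_iw_i(u_i'-u_i)^2 .$$

Its unconstrained minimum is $\|u\|^2-\sum_iu_i^2/(1+w_i)$, and its constrained minimum is no smaller. A feasible update is therefore $\theta$-approximate if

$$\|u'\|^2+\sum_iw_i(u_i'-u_i)^2+\gamma\sum_i\frac{u_i^2}{1+w_i}\le\|u\|^2. \tag{8}$$

Initially $u=(c-a_0,0,\dots,0)$. Our updates keep $u$ nonnegative and never increase its norm. They are thus feasible, since $y_0\in[a_0,c]$ and $0\le y_i\le2^{i/2}\mu\le2^{-i}$ for $i\ge1$.

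We will arrange that the $t_2$ updates together multiply the initial $u$ by $1-\delta$, where $0\le\delta\le145\rho$. The next outer iterate then has the same form as $a$, with $1-a_0$ multiplied by $1-\delta\mu$. Its suboptimality is multiplied by $(1-\delta\mu)^2$, which proves the theorem.

**Accurate Solvers.** Let $\gamma>1/24$. When $u$ lies on axis $0$, the exact minimizer is $(1-1/L)u$. By convexity, $u'=(1-\gamma/L)u$ is $\theta$-approximate. Repeating this update gives $\delta=\eta$, and (3) gives $\eta\le(1+3/\sqrt\gamma)\rho\le16\rho$.

**Inaccurate Solvers.** Let $\gamma\le1/24$. A *move of type $i$* applies to a vector $u$ in the plane of axes $i$ and $i+1$. It rotates $u$ in that plane by an angle $\varphi$ and multiplies it by $1-\tau_i$, where

$$|\varphi|\le\frac{\pi\sqrt\gamma}{2w_i},\qquad\tau_i:=\frac{4\gamma}{w_i}.$$

Such a move has $\|u'-u\|^2\le(\tau_i^2+\varphi^2)\|u\|^2$. Since $w_{i+1}=2w_i$, the left side of (8) is at most $\|u\|^2$ times

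$$(1-\tau_i)^2+2w_i(\tau_i^2+\varphi^2)+\frac\gamma{w_i}\ \le\ 1-2\tau_i+3w_i\tau_i^2+\frac{6\gamma}{w_i}\ =\ 1-\frac{\gamma}{w_i}(2-48\gamma)\ \le\ 1 .$$

So every move satisfies (8).

Let $N:=\lceil(L-1)/\sqrt\gamma\rceil$. Consider the sequence that makes, for $i=0,1,\dots$ in turn, $2^iN$ moves of type $i$ with angle $\pi/(2^{i+1}N)$. The moves of type $i$ carry axis $i$ to axis $i+1$. Number all moves $j=0,1,\dots$. If move $j$ has type $i$, then $i\le j<2^{i+1}N\le4w_i/\sqrt\gamma$. Together with $L\le2w_i$, this gives $L+4j\sqrt\gamma\le18w_i$, that is,

$$\tau_i\le72\,\gamma\lambda_j .$$

The solver makes the first $\lfloor t_2/2\rfloor$ moves of this sequence. If $t_2$ is odd, it makes the next move with angle $0$. It then repeats the first $\lfloor t_2/2\rfloor$ moves in reverse order with opposite angles.

The vector $u$ stays nonnegative and returns to axis $0$. Each index $j<t_2$ is used at most twice, so $\delta\le\min\{1,144\Lambda\}$. Hence $\delta(1+\Lambda)\le145\Lambda$, and (3) gives $\delta\le145\rho$. ∎
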